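\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{remark}{\begin{trivlist}\item[\hskip\labelsep{\bfseries Remark}]}{\end{trivlist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GS}{\mathcal{G}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\Bi}{\operatorname{Bi}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\vep}{\varepsilon}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{Step #1:}}
\numberwithin{equation}{section}

\begin{document}

\title[Limit laws beyond the quartic]{Limit laws beyond the quartic for block spin Ising models with many blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the limit laws of the magnetization in ferromagnetic block spin Ising models without external field, when the couplings and the number of blocks are unrestricted. These laws form the Griffiths--Simon class, which is known to contain the quartic laws. We prove that it contains an open set of polynomial potentials in every even degree larger than four. More precisely, let $P$ be an even polynomial of degree at least four, with positive leading coefficient, such that the zeros of $P''$ are simple and purely imaginary. Then $\exp(-\kappa P(x)+bx^2)$ is a limit density for all large $\kappa$ and all $b\ge0$. For $\exp(-x^6-\lambda x^4-\mu x^2)$ and $\lambda\to\infty$, both membership in the class and the Lee--Yang property end at $\mu=(\frac35+o(1))\lambda^2$.
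\end{abstract}

\maketitle

\section{Introduction}

In \cite{LS} L\"owe and Schubert determined the fluctuations of the magnetization in the two-block Ising model of Berthet, Rigollet and Srivastava \cite{BRS}. They are Gaussian at high temperatures, while on a critical line the limit has a density proportional to $\exp(-x^4/12)$. Gaussian and quartic limits also appear for a larger fixed number of blocks \cite{KLSS}, and Central Limit Theorems are known for a ring with a growing number of blocks \cite{JLL}. Here we ask which laws can appear if no restriction is put on the block structure.

To define the models, split $\{1,\ldots,N\}$ into blocks $S_1,\ldots,S_r$ and choose couplings $\beta_{kl}=\beta_{lk}\ge0$. The Gibbs measure on $\{-1,+1\}^N$ is proportional to $e^{-H_N}$, where
\[
H_N(\sigma):=-\frac1{2N}\sum_{k,l=1}^r\beta_{kl}\sum_{i\in S_k,\,j\in S_l}\sigma_i\sigma_j .
\]
For $q>0$ we call $M:=q\sum_i\sigma_i$ a rescaled magnetization. Let $\GS$ be the set of limits in distribution of sequences of rescaled magnetizations along which $\E e^{bM^2}$ stays bounded for every $b$. All parameters may vary along the sequence. We identify a law with any multiple of its density.

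Blocks may be single sites, so every finite Ising ferromagnet is allowed. Thus $\GS$ is the \emph{Griffiths--Simon class}. (The definitions in \cite{ADC,Panis} allow unequal non-negative weights in $M$ and use a slightly different tail condition. The theorems below hold for these definitions as well.) Griffiths \cite{Gr} showed that the class contains the uniform distribution. Its best known members come from the critical Curie--Weiss model.

\begin{theorem}[Simon and Griffiths \cite{SG}]\label{theoSG}
For $g>0$ and $\mu\in\R$ the law $\exp(-gx^4-\mu x^2)$ belongs to $\GS$.
\end{theorem}

Two properties of $\GS$ will be used. First, it is closed under dilations and under multiplication by $e^{bx^2}$, $b\ge0$. Indeed, the latter only adds a constant to all couplings. Second, its members have the \emph{Lee--Yang property}: their Laplace transforms have only purely imaginary zeros. This follows from the Lee--Yang theorem and Hurwitz's theorem, and it remains true for arbitrary weak limits \cite{NW}.

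Theorem \ref{theoSG} carries the theory of the Ising model over to $\varphi^4$ lattice fields, and it raises the question whether any polynomial of higher degree can be reached. Ellis and Newman \cite{EN} obtained the limits $\exp(-x^{2k})$, $k\ge3$, in Curie--Weiss models, but not with Ising spins. Some necessary conditions for $e^{-P}\in\GS$ have been verified directly. De Bruijn \cite{dB} proved the Lee--Yang property when $P'$ has only imaginary zeros, and Ellis, Monroe and Newman \cite{EMN} proved the GHS inequality when $P'$ is convex on $[0,\infty)$. In the other direction, Newman's classification \cite{New} implies that for $\deg P\ge6$ the Lee--Yang property is lost when a large multiple of $x^2$ is added to $P$. To our knowledge, no polynomial $P$ of degree larger than four was known to satisfy $e^{-P}\in\GS$.

Call a real even polynomial $P$ of degree at least four \emph{admissible} if its leading coefficient is positive and the zeros of $P''$ are simple and purely imaginary. In each degree this is a non-empty open condition. We show

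\begin{theorem}\label{main}
Let $P$ be admissible. There is $\kappa_0$, which can be chosen locally uniformly in the coefficients of $P$, such that
\[
\exp\big(-\kappa P(x)+bx^2\big)\in\GS\qquad\text{for all }\kappa\ge\kappa_0\text{ and }b\ge0 .
\]
For $b=0$ the approximating models can be taken to be one-dimensional nearest neighbour ferromagnets with inhomogeneous couplings. In particular, in every even degree larger than two there is a non-empty open set of even polynomials $Q$ with $e^{-Q}\in\GS$.
\end{theorem}

In degree six this result is asymptotically sharp, and the Lee--Yang property is the only obstruction to leading order.

\begin{theorem}\label{sextic}
For every $\vep>0$ there is $\lambda_0$ such that for $\lambda\ge\lambda_0$ the law $\exp(-x^6-\lambda x^4-\mu x^2)$
\begin{itemize}
\item belongs to $\GS$, if $\mu\le(\frac35-\vep)\lambda^2$,
\item does not have the Lee--Yang property, and hence does not belong to $\GS$, if $\mu\ge(\frac35+\vep)\lambda^2$.
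\end{itemize}
\end{theorem}

For example, $\exp(-x^4/12-\vep x^6)$ is a limit law for all small $\vep>0$. For comparison, de Bruijn's criterion gives the Lee--Yang property up to $\mu=\lambda^2/3$.

\begin{remark}
A finite ferromagnetic lattice field with one of the single-site laws of Theorem \ref{main} is a limit of Ising ferromagnets. It therefore inherits, for instance, Shlosman's rule for the signs of all Ursell functions \cite{Sh}. Results proved for the Griffiths--Simon class apply to these laws too, such as the four-dimensional triviality estimates of Aizenman and Duminil-Copin \cite{ADC} and their extensions in \cite{Panis}. The largeness of $\kappa$ is essential to our proof. We do not decide whether $\exp(-x^6)$ itself belongs to $\GS$.
\end{remark}

Section 2 shows that the spectral determinant of a Schr\"odinger operator with a non-negative potential is the Laplace transform of a law in $\GS$. In Section 3 we construct such an operator whose determinant is exactly the Laplace transform of $e^{-\kappa P}$, and we deduce both theorems.

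\section{A limit theorem for the magnetization of Ising chains}

The link between Ising chains and one-dimensional spectral problems is classical, see e.g.\ \cite{DMY}. The continuum limit below is a variant of Kac's telegraph process \cite{Kac}. All Schr\"odinger operators in this note carry Dirichlet boundary conditions.

\begin{theorem}\label{chain}
Let $U\ge0$ be continuous on $[0,\infty)$ with $U(t)\to\infty$, and let $\Lambda_1<\Lambda_2<\cdots$ be the eigenvalues of $-\frac{d^2}{dt^2}+U$. Assume that
\[
F(h):=\prod_{j\ge1}\Big(1+\frac{h^2}{\Lambda_j}\Big)
\]
is an entire function of order less than two. Then $F$ is the Laplace transform of a law in $\GS$, which is a limit of rescaled magnetizations of nearest neighbour chains.
\end{theorem}

\begin{proof}
We first treat a finite interval and then let its length grow.

\step1 Consider the open chain with Gibbs weight $\exp(\sum_{n<N}J_n\sigma_n\sigma_{n+1})$, and put $\tau_n:=\tanh J_n$. Its spins form a Markov chain with $\E[\sigma_{n+1}\mid\sigma_n]=\tau_n\sigma_n$. Let $M_n:=q(\sigma_1+\dots+\sigma_n)$, $F_n:=\E e^{hM_n}$ and $G_n:=\E\sigma_ne^{hM_n}$. Then
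\[
F_{n+1}=\cosh(qh)F_n+\tau_n\sinh(qh)G_n,\qquad F_{n-1}=\cosh(qh)F_n-\sinh(qh)G_n .
\]
Hence $F_0=1$, $F_1=\cosh(qh)$ and
\begin{equation}\label{rec}
F_{n+1}=(1+\tau_n)\cosh(qh)F_n-\tau_nF_{n-1}.
\end{equation}
Fix $T>0$, let $q:=T/(N+1)$, and define $u_n(h)$ by $u_0=0$, $u_1=q$ and
\begin{equation}\label{scheme}
u_{n+1}+u_{n-1}=\big(2+q^2U(nq)\big)\cosh(qh)\,u_n .
\end{equation}
Since $U\ge0$, the sequence $u_n(0)$ is strictly increasing. So the choice $\tau_n:=u_n(0)/u_{n+2}(0)$ lies in $(0,1)$ and defines a ferromagnet. The quotients $u_{n+1}(h)/u_{n+1}(0)$ satisfy \eqref{rec} with the right initial values, so they equal $F_n$.

Now \eqref{scheme} is a convergent difference scheme for $u''=(U+h^2)u$, $u(0)=0$, $u'(0)=1$. Therefore $F_N\to u(T,h)/u(T,0)$ as $N\to\infty$. As a function of $h^2$, $u(T,h)$ is entire of order $\frac12$. Its zeros are simple and lie at the points $-\Lambda_j^T$, where $\Lambda_j^T$ are the eigenvalues on $[0,T]$. Since $|M_N|\le T$, the law of $M_N$ converges to a law $\nu_T$ with Laplace transform
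\[
F^T(h):=\prod_j\big(1+h^2/\Lambda_j^T\big).
\]

\step2 By the min-max principle $\Lambda_j^T\downarrow\Lambda_j$ as $T\to\infty$. Thus $F^T\uparrow F$ on $\R$, and $\nu_T$ converges to a law with Laplace transform $F$. If $\xi$ is standard Gaussian and $b\ge0$, then
\[
\int e^{bx^2}d\nu_T=\E F^T(\sqrt{2b}\,\xi)\le\E F(\sqrt{2b}\,\xi)<\infty ,
\]
because the order of $F$ is less than two. A diagonal sequence completes the proof.
\end{proof}

\begin{remark}
For $U(t)=a^2e^{2t}$ the square integrable solution of $u''=(U+h^2)u$ is the Bessel function $K_h(ae^t)$, and $K_h(a)=\frac12\int e^{hx-a\cosh x}dx$. This is the function whose zeros were studied by P\'olya \cite{Po}. Hadamard's theorem gives $F(h)=K_h(a)/K_0(a)$. Hence the sinh-Gordon law $\exp(-a\cosh x)$ belongs to $\GS$ for every $a>0$.
\end{remark}

\section{Proof of Theorems \ref{main} and \ref{sextic}}

Fix an admissible $P$ of degree $d+1$, so that $d\ge3$, and write
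\[
P''(x)=c_P\prod_l(x^2+a_l^2),\quad 0<a_1<a_2<\cdots,\qquad \delta:=\frac1{2d},\qquad\gamma:=\frac{1+2\delta}3 .
\]
The function
\[
Z(y):=\int_\R e^{\kappa(yx-P(x))}dx
\]
is even and entire, of order at most $(d+1)/d\le\frac43$. We will locate its zeros $\pm is_j$, find a positive potential whose eigenvalues are very close to the numbers $s_j^2$, and then correct the eigenvalues one at a time.

Throughout, $\kappa$ is large. Except in Lemma \ref{all}, the constants in $\mathcal O$, $\lesssim$ and $\asymp$ do not depend on $\kappa$ or on the index $j$. They are also locally uniform in $P$, since the coefficients of $P$ can be included among the parameters in each compactness argument. We write $f\in\Sy^m$ if $f$ is smooth on a closed half-line and $|f^{(n)}(E)|\le C_n(1+|E|)^{m-n}$ for all $n$, with constants of this kind.

We use standard estimates for Airy functions \cite[Chapter 11]{Ol}. In particular, if $-z_1>-z_2>\cdots$ are the zeros of $\Ai$, then $|\Ai'(-z_j)|\gtrsim1$ and
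\begin{equation}\label{airyzero}
\vartheta_j:=\tfrac23z_j^{3/2}=\big(j-\tfrac14\big)\pi+\frac5{72\vartheta_j}+\mathcal O(j^{-3}).
\end{equation}

We begin with the saddle points. For $\Re x>0$ put
\[
A(x):=\arg P''(x)=\sum_l\big(\arg(x-ia_l)+\arg(x+ia_l)\big).
\]
In this half-plane $A$ vanishes on the real axis and has a positive derivative with respect to $\Im x$, while $|P''|$ is strictly increasing in $\Re x$. Define $s_0>0$ by $is_0=P'(ia_1)$.

\begin{lemma}\label{branch}
The inverse of $P'$ on $(0,\infty)$ extends to a function $x(y)$ that is continuous for $\Re y\ge0$, and holomorphic there except at $\pm is_0$. It maps $i[0,s_0]$ onto $i[0,a_1]$. If $y$ is in the open first quadrant, or if $y=is$ with $s>s_0$, then $x(y)$ is in the open first quadrant and $0<A(x(y))<\pi$.

Write $x_s:=x(is)=\rho(s)+iv(s)$. Then $\rho'>0$ on $(s_0,\infty)$. As $s\downarrow s_0$ we have $\rho(s)\asymp\sqrt{s-s_0}$ and $A(x_s)\to\pi/2$.
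\end{lemma}

\begin{proof}
For $\eta>0$ we continue $x$ along $\eta+is$, $s\ge0$, by solving
\begin{equation}\label{flow}
\frac{dx}{ds}=\frac i{P''(x)}=\frac{\sin A(x)+i\cos A(x)}{|P''(x)|}.
\end{equation}
The solution enters the open first quadrant, where $A>0$. It cannot return to the real axis, where $P'$ is real. As long as $A<\pi$, its real part increases. At a first time with $A=\pi$ it would move straight down, so that $dA/ds<0$, which is impossible. Finally it cannot escape to infinity in finite time, since $P'(x)=\eta+is$. Together with complex conjugation this defines $x(y)$ for $\Re y>0$.

As a branch of an algebraic function that is bounded on bounded sets, $x$ extends continuously to the imaginary axis. We have $x(0)=0$ and $P''>0$ on $i[0,a_1)$, so $x$ maps $i[0,s_0]$ onto $i[0,a_1]$. Since $P'''(ia_1)\in i(0,\infty)$ and $\Re x\ge0$, near $is_0$
\begin{equation}\label{edge}
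x(y)-ia_1\sim C\sqrt{-i(y-is_0)},\qquad C>0,
\end{equation}
with the principal root. This gives the claims as $s\downarrow s_0$. From there on the argument based on \eqref{flow} applies with $\eta=0$.
\end{proof}

For large $|y|$, $x(y)$ is $y^{1/d}$ times a convergent power series in $y^{-1/d}$ with positive constant term. We set
\[
S(s):=\int_{s_0}^s\rho,\qquad Y(y):=P''(x(y))^{-1/2}\,e^{\kappa(yx(y)-P(x(y)))}.
\]
Then $S(s)\asymp s^{1+2\delta}$ for large $s$. With the branch of $\log Y$ that is real on $(0,\infty)$, the boundary value $\theta(s):=\Im\log Y(is)$ vanishes for $0\le s<s_0$, and
\[
\theta(s)=\kappa S(s)-\tfrac12A(x_s)\qquad\text{for }s>s_0 .
\]
The next lemma shows that $x_s$ and $-\overline{x_s}$ are the dominant saddle points. Let
\[
\Psi_s(x):=\Re\big(P(x)-isx\big)-\Re\big(P(x_s)-isx_s\big).
\]

\begin{lemma}\label{path}
For $s\ge s_0$ there is a path $\Gamma_s$ from the imaginary axis through $x_s$ to infinity, with asymptotic direction $e^{i\pi/(4d)}$, on which $\Psi_s>0$ except at $x_s$. For $s=s_0$ it starts at $ia_1$ in the direction $e^{-i\pi/8}$. For $s>s_0$ it leaves $x_s$ in the local component of $\{\Psi_s>0\}$ that contains the direction $e^{-iA(x_s)/2}$, and it arrives in the other one. The statement for $s>s_0$ also holds for the leading monomial of $P$, with $s_0=0$.
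\end{lemma}

\begin{proof}
The outgoing part is $\eta\mapsto x(is+\eta e^{i\pi/4})$, $\eta\ge0$. Along it $d\Psi_s/d\eta=\eta\sin A/|P''|>0$ for $\eta>0$. For $s=s_0$ its initial direction is given by \eqref{edge}. For $s>s_0$ this direction has argument $\frac\pi4-A(x_s)$, which is within less than $\frac\pi4$ of $-\frac12A(x_s)$.

The incoming part is
\[
r\mapsto w(r,s):=\rho(r)+i\bar v(r,s),\qquad \bar v(r,s):=\max_{[r,s]}v,\qquad s_0\le r\le s .
\]
Fix $r$ and vary $s$. The function $\bar v$ is absolutely continuous and non-decreasing in $s$. Almost everywhere, either $\partial_s\bar v=0$, or $\bar v=v(s)$ and $\partial_s\bar v=v'(s)$. As $|P''|$ increases with the real part, in both cases
\[
|\partial_sP'(w)|=|P''(w)|\,\partial_s\bar v<|P''(x_s)|\,|dx_s/ds|=1 .
\]
Since $P'(w(r,r))=ir$, we get $|P'(w(r,s))|<s$ for $s>r$. Both terms on the right of
\[
\frac d{ds}\Psi_s(w(r,s))=\big(\bar v-v(s)\big)+\big(s-\Im P'(w)\big)\partial_s\bar v
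\]
are therefore non-negative. They cannot both vanish on an interval, because $v$ is analytic and not constant on $(s_0,\infty)$. Hence $\Psi_s(w(r,s))>0$ for $r<s$.

Finally, $\arg(w(r,s)-x_s)\in[\frac\pi2,\pi]$, while the directions of the outgoing component lie in $[-\frac{3\pi}4,\frac\pi4]$. So the two parts lie in different local components. For a monomial, $x(y)$ is a positive multiple of $y^{1/d}$ and the same argument applies.
\end{proof}

From now on we also use the variable $E=s^2$, and we put $E_0:=s_0^2$.

\begin{lemma}\label{zeros}
There are $c\in(0,E_0)$ and functions $X_0\in\Sy^\gamma$ and $X_1,X_2\in\Sy^{\gamma-1/2}$ on $[E_0-c,\infty)$, independent of $\kappa$, with the following properties. We have $X_0'\asymp E^{\gamma-1}$, and $\frac23X_0(E)^{3/2}=S(\sqrt E)$ for $E\ge E_0$. Define $E_j$ by
\[
\kappa^{2/3}X(E_j)=z_j,\qquad X:=X_0+\kappa^{-1}X_1+\kappa^{-2}X_2 .
\]
Then $Z$ has zeros $is_j$, $0<s_1<s_2<\cdots$, with
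\begin{equation}\label{close}
|s_j^2-E_j|\lesssim\kappa^{-3}E_j^{-1/2-3\delta}.
\end{equation}
For fixed $\kappa$ they satisfy $\theta(s_j)=(j-\frac12)\pi+o(1)$ as $j\to\infty$.
\end{lemma}

\begin{proof}
We work away from $s_0$, then near $s_0$, and then compare the results.

\step1 By Cauchy's theorem and the symmetry $x\mapsto-\bar x$, $Z(is)$ is twice the real part of the integral over $\Gamma_s$. For $s\ge s_0+c'$, with any fixed $c'>0$, the saddle point method gives
\begin{equation}\label{saddle}
Z(is)=\sqrt{8\pi/\kappa}\;\Re\Big[Y(is)\Big(1+\frac{c_1(s)}\kappa+\mathcal O\big((\kappa S(s))^{-2}\big)\Big)\Big].
\end{equation}
Here $c_1$ is $\frac5{24}(P''')^2(P'')^{-3}-\frac18P''''(P'')^{-2}$, evaluated at $x_s$. To see that the error is uniform, substitute $s^{1/d}x$ for $x$. The exponent becomes $\kappa s^{1+2\delta}(ix-P_s(x))$, where $P_s$ tends to the leading monomial of $P$ as $s\to\infty$. Lemma \ref{path} provides a path for each point of the compact set $[s_0+c',\infty]$. After a modification near the saddle point, the same path serves for all nearby parameters.

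By \eqref{saddle}, $Z(is)$ is a positive multiple of $\cos(\theta+\kappa^{-1}\Im c_1)+\mathcal O((\kappa S)^{-2})$. Put
\[
\Phi:=S+\frac{S_1}\kappa+\frac{S_2}{\kappa^2},\qquad S_1:=\frac\pi4-\frac{A(x_s)}2,\qquad S_2:=\Im c_1+\frac5{72S}.
\]
By \eqref{airyzero}, the condition $\theta+\kappa^{-1}\Im c_1=(j-\frac12)\pi+\mathcal O((\kappa S)^{-2})$ is the same as
\begin{equation}\label{quant}
\kappa\Phi(s)=\vartheta_j+\mathcal O\big((\kappa S)^{-2}\big).
\end{equation}
Every zero $is$ with $s\ge s_0+c'$ satisfies \eqref{quant} for some $j$. By the intermediate value theorem, each $j$ for which $\kappa\Phi=\vartheta_j$ has a solution $s\ge s_0+2c'$ does occur.

For $E>E_0$ we define $X$ as the Taylor polynomial of degree two of $(\frac32\Phi)^{2/3}$ in the variable $1/\kappa$. The series for $x(y)$ gives the asserted bounds on $X_0,X_1,X_2$ for large $E$. Since $d\Phi/dE\asymp E^{\delta-1/2}$ and $S\asymp E^{1/2+\delta}$, \eqref{quant} yields \eqref{close} whenever $E_j$ stays away from $E_0$. The last claim of the lemma follows as well.

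\step2 Substitute $x=iw$. The exponent is $\kappa f$, where $f(w,s):=-P(iw)-sw$ is real for real arguments, and $f_w=f_{ww}=0>f_{www}$ at $(a_1,s_0)$. We use the normal form theorem of Chester, Friedman and Ursell \cite{CFU} with several parameters \cite{Le}. It states that near such a point a real analytic substitution $u=u(w)$ with $u'>0$, depending analytically on the parameters, gives
\[
f=f_*-\xi u-u^3/3 ,
\]
where $f_*$ and $\xi$ are analytic functions of the parameters alone. If $f$ already has this form, with $\xi>0$, then the substitution is the identity. Indeed, the critical values determine $f_*$ and $\xi$, and the cubic is injective on $\R$.

The substitution produces a Jacobian $\mathcal J$. We absorb it by adding $\kappa^{-1}\log\mathcal J$ to $f$, and we apply the theorem again with $1/\kappa$ as a further parameter. If $\log\mathcal J=\mathcal O(\kappa^{-n})$, the cubic is perturbed by $\mathcal O(\kappa^{-n-1})$. Treating the size of this perturbation as an independent parameter shows that the new Jacobian is $1+\mathcal O(\kappa^{-n-1})$. After five applications the Jacobian is $1+\mathcal O(\kappa^{-4})$, and $\xi=\xi(s,1/\kappa)$ is analytic near $(s_0,0)$.

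Integrate over $\Gamma_{s_0}$ and its mirror image. For $s$ close to $s_0$, the part outside a small neighbourhood of $ia_1$ is exponentially small compared with $e^{\kappa f_*}$. In the $u$-plane the remaining part has its ends near the rays $\arg u=\pm5\pi/8$. We deform it into a segment of the imaginary axis and two horizontal segments. On these $\Re(-\xi u-u^3/3)\le0$, if $|\xi|$ is small. Therefore
\[
Z(is)=2\pi e^{\kappa f_*}\big(\kappa^{-1/3}\Ai(-\kappa^{2/3}\xi)+\mathcal O(\kappa^{-4})\big)
\]
in a fixed neighbourhood of $s_0$. Comparing critical values gives $\frac23\xi(s,0)^{3/2}=S(s)$ for $s\ge s_0$, so $\partial_s\xi(s_0,0)>0$. Hence there is a zero within $\mathcal O(\kappa^{-4})$ of each solution of $\kappa^{2/3}\xi=z_j$ near $s_0$.

\step3 It remains to show that the Taylor polynomial of degree two of $\xi$ in $1/\kappa$ equals $X$ for $s>s_0$. Then $X_0,X_1,X_2$ extend analytically across $E_0$, and Step 2 gives \eqref{close} near $E_0$.

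Write $\frac23\xi^{3/2}=S+\kappa^{-1}S_1^*+\kappa^{-2}S_2^*+\mathcal O(\kappa^{-3})$. On a compact interval to the right of $s_0$, the $j$-th zero of Step 2 also satisfies \eqref{quant}, with some index $j'$. At this zero
\[
S_1^*-S_1+\kappa^{-1}(S_2^*-S_2)=\pi(j-j')+\mathcal O(\kappa^{-2}).
\]
These zeros become dense as $\kappa\to\infty$. So the continuous function $S_1^*-S_1$ takes its values in $\pi\mathbb Z$. Both $S_1^*=\xi(s,0)^{1/2}\partial_2\xi(s,0)$ and $S_1$ tend to $0$ as $s\downarrow s_0$. Thus $S_1^*=S_1$, then $j=j'$, and finally $S_2^*=S_2$.

The derivative of $X^{3/2}$ is bounded where $X>0$, so $E_{j+1}-E_j\gtrsim1/\kappa$. By \eqref{close} the $s_j$ are strictly increasing.
\end{proof}

\begin{lemma}\label{all}
We have $Z(y)=Z(0)\prod_j(1+y^2/s_j^2)$.
\end{lemma}

\begin{proof}
In this proof $\kappa$ is fixed. Call the product $\Pi(y)$. Since $s_j\asymp j^{d/(d+1)}$, both $\Pi$ and $Z/\Pi$ are even entire functions of order at most $\frac43$.

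The quotient $Z/Y$ is continuous on the closed first quadrant and has order less than two. It is bounded on the real half-axis by Laplace's method, and on the imaginary one by \eqref{saddle}. By the Phragm\'en--Lindel\"of principle it is bounded in the quadrant.

Let $n(s):=\#\{j:s_j\le s\}$. As a function of $y^2$, $\log Y$ is holomorphic off $(-\infty,-E_0]$, has a logarithmic singularity at $-E_0$, and is $\mathcal O(|y^2|^{2/3})$ at infinity. Cauchy's formula for $y^{-2}\log(Y(y)/Y(0))$, together with the corresponding formula for each factor of $\Pi$, gives
\[
\log\frac{\Pi(y)Y(0)}{Y(y)}=\int_0^\infty\Big(n(s)-\frac{\theta(s)}\pi\Big)\frac{2y^2}{s(s^2+y^2)}\,ds,\qquad\Re y>0 .
\]
The function $n-\theta/\pi$ vanishes near $0$ and is bounded. Since $\theta$ is eventually increasing, Lemma \ref{zeros} shows that its modulus is at most $\frac34$ for large $s$. If $\arg y=\frac\pi4$, then $|s^2+y^2|\ge\max(s^2,|y|^2)$. So on this ray the integral has modulus at most $\frac32\log|y|+\mathcal O(1)$ as $|y|\to\infty$.

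Hence $Z/\Pi=\mathcal O(|y|^{3/2})$ on this ray, and by symmetry on all four diagonal rays. A second use of the Phragm\'en--Lindel\"of principle shows that $Z/\Pi$ is a polynomial of degree at most one. Being even, it is constant.
\end{proof}

Next we invert the Bohr--Sommerfeld rule by Abel's formula and control the result with Langer's comparison to the Airy equation, cf.\ \cite[Chapter 11]{Ol}.

\begin{lemma}\label{approx}
There is a smooth function $V$ on $[0,\infty)$, depending on $\kappa$, with $V(0)=E_0+\mathcal O(1/\kappa)$ and $V'\asymp(1+t)^{2d-1}$, such that the eigenvalues $\lambda_j$ of $\mathcal H:=-\kappa^{-2}\frac{d^2}{dt^2}+V$ satisfy
\[
\lambda_{j+1}-\lambda_j\gtrsim\frac1\kappa\qquad\text{and}\qquad\sum_j|\lambda_j-s_j^2|\lesssim\frac{\log^2\kappa}{\kappa^2}.
\]
\end{lemma}

\begin{proof}
Let $\tilde X$ be any function with $\kappa(\tilde X-X_0)\in\Sy^{\gamma-1/2}$. We attach a potential to $\tilde X$, compute its eigenvalues, and only then choose $\tilde X$.

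\step1 The function $\tilde X$ is increasing and has a zero $e_0=E_0+\mathcal O(1/\kappa)$. For $e\ge0$ write the derivative of $\frac23\tilde X^{3/2}$ at $e_0+e$ as $\sqrt e\,g(e)$, and put
\[
\ell(e):=\frac2\pi\int_0^e\frac{\sqrt{e'}\,g(e')}{\sqrt{e-e'}}\,de'=\frac{2e}\pi\int_0^1g(ue)\sqrt{\frac u{1-u}}\,du .
\]
Let $g_0$ and $\ell_0$ be the functions obtained from $X_0$. Since $g(e)=\tilde X'(e_0+e)(\tilde X(e_0+e)/e)^{1/2}$, we have $g\in\Sy^{\delta-1}$ and $\kappa(g-g_0)\in\Sy^{\delta-3/2}$. The average over $u$ preserves $\Sy^m$ for $-\frac32<m\le0$, because $1+ue\ge u(1+e)$. Hence
\begin{equation}\label{ell}
\ell\in\Sy^\delta,\qquad\kappa(\ell-\ell_0)\in\Sy^{\delta-1/2}.
\end{equation}
Moreover $\ell_0'(0)=g_0(0)>0$, and $S'=\rho$ gives
\[
\ell_0(e)=\frac2\pi\int_0^{\pi/2}\rho\big(\sqrt{E_0+e}\,\sin\phi\big)\,d\phi .
\]
By Lemma \ref{branch}, $\rho$ is non-decreasing and $\rho'(s)\gtrsim s^{2\delta-1}$ for $s>s_0$. So $\ell_0'\asymp(1+e)^{\delta-1}$, and by \eqref{ell} the same holds for $\ell'$.

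We define $V:=e_0+\ell^{-1}$ and $V_0:=E_0+\ell_0^{-1}$, with the inverse functions. Then
\begin{equation}\label{V}
V\in\Sy^{2d},\qquad V'\asymp(1+t)^{2d-1},\qquad\kappa(V-V_0)\in\Sy^d .
\end{equation}
For the last claim let $\ell_\alpha:=\ell_0+\alpha(\ell-\ell_0)$. The $\alpha$-derivative of $\ell_\alpha^{-1}$ is the composition of $(\ell_0-\ell)/\ell_\alpha'\in\kappa^{-1}\Sy^{1/2}$ with $\ell_\alpha^{-1}$, and we integrate over $\alpha\in[0,1]$. By Abel's inversion formula,
\begin{equation}\label{abel}
\int_0^L\sqrt{E-V(t)}\,dt=\tfrac23\tilde X(E)^{3/2}\qquad\text{if }E=V(L).
\end{equation}

\step2 Let $E=V(L)$, so that $1+L\asymp E^\delta$. For $t\ge0$ put $t_u:=L+u(t-L)$ and
\[
p(t):=\int_0^1V'(t_u)\,du,\qquad J(t):=\frac32\int_0^1\sqrt{u\,p(t_u)}\,du,\qquad\zeta(t):=(t-L)J(t)^{2/3}.
\]
Then $V-E=(t-L)p=\zeta\zeta'^2$ and $\zeta'=p^{1/2}J^{-1/3}$, and $\zeta(0)=-\tilde X(E)$ by \eqref{abel}. With $z:=\kappa^{2/3}\zeta$, the functions
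\[
u_A:=(z')^{-1/2}\Ai(z),\qquad u_B:=\pi(z')^{-1/2}\Bi(z)
\]
satisfy $u_Au_B'-u_A'u_B=1$ and solve
\begin{equation}\label{comp}
u''=\big(\kappa^2(V-E)+R\big)u,\qquad R:=\frac{(J^{1/6}p^{-1/4})''}{J^{1/6}p^{-1/4}} .
\end{equation}
Let $m(t):=1+t+L$. By \eqref{V}, $p\asymp m^{2d-1}$ and $|p^{(n)}|\lesssim p\,m^{-n}$ for $n\le3$. As $u\,m(t)\le m(t_u)\le2m(t)$, also $J\asymp m^{d-1/2}$ and $|J^{(n)}|\lesssim Jm^{-n}$ for $n\le3$. Consequently
\begin{equation}\label{R}
\zeta'\asymp m^{(2d-1)/3},\qquad|\zeta''/\zeta'|\lesssim m^{-1},\qquad|R|\lesssim m^{-2},\qquad|R'|\lesssim m^{-3}.
\end{equation}

Now take $E=\tilde E_j$, defined by $\kappa^{2/3}\tilde X(\tilde E_j)=z_j$. The bounds on $\tilde X$ and \eqref{airyzero} give
\begin{equation}\label{gap}
\tilde E_j^{1/2+\delta}\asymp1+j/\kappa,\qquad\tilde E_{j+1}-\tilde E_j\gtrsim\kappa^{-1}\tilde E_j^{1/2-\delta}.
\end{equation}
The function $u_A$ is square integrable, vanishes at $0$, and has $j-1$ further zeros. So $\tilde E_j$ is exactly the $j$-th eigenvalue of $\mathcal H+\kappa^{-2}R$. By the min-max principle
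\begin{equation}\label{first}
|\lambda_j-\tilde E_j|\lesssim\kappa^{-2}\tilde E_j^{-2\delta},
\end{equation}
which proves the claim about the gaps. In first order perturbation theory the error is bounded by a constant times the squared norm of the perturbation divided by the spectral gap. Thus
\[
\lambda_j=\tilde E_j-\kappa^{-2}\langle R\rangle+\mathcal O\big(\kappa^{-3}\tilde E_j^{-1/2-3\delta}\big),\qquad\langle R\rangle:=\frac{\int Ru_A^2\,dt}{\int u_A^2\,dt}.
\]

To evaluate $\langle R\rangle$, let $h_0:=(\zeta'(L)/\zeta')^2$ and $h_1:=(1+L)^2Rh_0$. Then
\[
(1+L)^2\langle R\rangle=\int_{-z_j}^\infty h_1\Ai^2(z)\,dz\Big/\int_{-z_j}^\infty h_0\Ai^2(z)\,dz .
\]
By \eqref{R} we have $z'\gtrsim z_j/L$, so $|h_n|\lesssim1$ and $|dh_n/dz|\lesssim1/z_j$ for $n=0,1$. Also $h_0\asymp1$ for $z\le0$, so the denominator is of order $\sqrt{z_j}$. The function $\int_z^\infty\Ai^2=\Ai'(z)^2-z\Ai(z)^2$ equals $\pi^{-1}\sqrt{|z|}+\mathcal O((1+|z|)^{-1})$ for $z\le0$, and it decays exponentially for $z>0$. An integration by parts therefore shows that replacing $\Ai^2(z)$ by $(2\pi)^{-1}|z|^{-1/2}\mathbf 1_{z<0}$ changes both integrals by $\mathcal O(z_j^{-1}\log z_j)$. After this replacement $u_A^2\,dt$ becomes a multiple of $(E-V)^{-1/2}dt$ on $[0,L]$. We arrive at
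\begin{equation}\label{second}
\lambda_j=\tilde E_j-\kappa^{-2}\bar R_V(L)+\mathcal O(\vep_j),
\end{equation}
where
\begin{align*}
\bar R_V(L)&:=\int_0^1\frac{R(L\tau)\,d\tau}{\sqrt{(1-\tau)p(L\tau)}}\Big/\int_0^1\frac{d\tau}{\sqrt{(1-\tau)p(L\tau)}},\\
\vep_j&:=\kappa^{-3}\tilde E_j^{-1/2-2\delta}+\kappa^{-2}\tilde E_j^{-2\delta}\,\frac{\log(2j)}j .
\end{align*}
By \eqref{gap}, $\sum_j\vep_j\lesssim\kappa^{-2}\log^2\kappa$.

\step3 The quantity $\bar R_V(L)$ depends on $V$ only through $p,p',p''$ on $[0,L]$. For $n\le2$, $p^{(n)}(L\tau)$ is a weighted integral of the values $V^{(n+1)}(\alpha L)$, $0\le\alpha\le1$. As functions of $L$, these values belong to $\Sy^{2d-1-n}$ uniformly in $\alpha$, because $\alpha/(1+\alpha L)\le1/(1+L)$. Since $p(L\tau)\asymp(1+L)^{2d-1}$, we get $\bar R_{V_0}\in\Sy^{-2}$. By \eqref{V} and $d\ge3$, replacing $V$ by $V_0$ changes $p^{(n)}(L\tau)$ by $\mathcal O(\kappa^{-1}(1+L)^{d-1-n})$. Therefore
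\begin{equation}\label{lip}
|\bar R_V(L)-\bar R_{V_0}(L)|\lesssim\kappa^{-1}(1+L)^{-2-d}.
\end{equation}

Let $D(E):=\bar R_{V_0}(\ell_0(E-E_0))$, extended smoothly to $[E_0-c,\infty)$. Then $D\in\Sy^{-2\delta}$, and $D$ depends neither on $\kappa$ nor on $\tilde X$. In \eqref{second} we have $L=\ell(\tilde E_j-e_0)$, which by \eqref{ell} differs from $\ell_0(\tilde E_j-E_0)$ by $\mathcal O(\kappa^{-1}\tilde E_j^{\delta-1/2})$. With \eqref{lip} this gives
\[
\lambda_j=\tilde E_j-\kappa^{-2}D(\tilde E_j)+\mathcal O(\vep_j).
\]
We now choose $\tilde X:=X-\kappa^{-2}X_0'D$. Then $X(\tilde E_j)-X(E_j)=\kappa^{-2}(X_0'D)(\tilde E_j)$. Since $X'/X_0'=1+\mathcal O(\kappa^{-1}E^{-1/2})$, the mean value theorem gives $\tilde E_j-E_j=\kappa^{-2}D(\tilde E_j)+\mathcal O(\vep_j)$. Together with \eqref{close} this yields $\lambda_j=s_j^2+\mathcal O(\vep_j)$.
\end{proof}

The total error in Lemma \ref{approx} is much smaller than the smallest gap. We remove it by double Darboux transformations, as is done on a finite interval in \cite{PT}.

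\begin{lemma}\label{move}
There are $c_0,C_0>0$ with the following property. Let $W$ be continuous, $\|W\|_\infty\le c_0/\kappa$ and $|\eta|\le c_0/\kappa$, and let $\lambda$ be an eigenvalue of $\mathcal H+W$. Then there is a continuous $\tilde W$ with $\|\tilde W-W\|_\infty\le C_0|\eta|$, such that $\lambda+\eta$ and all eigenvalues of $\mathcal H+W$ other than $\lambda$ are eigenvalues of $\mathcal H+\tilde W$.
\end{lemma}

\begin{proof}
Let $\lambda$ be the $j$-th eigenvalue, and take $E=\tilde E_j$ in \eqref{comp}. By \eqref{first}, the differential equations of $\mathcal H+W$ at the energies $\lambda$ and $\lambda+\eta$ arise from \eqref{comp} by adding to $R$ functions $B_1$ and $B_2$ with $\|B_n\|_\infty\le3c_0\kappa+\mathcal O(1)$. Put
\[
k:=z'\sqrt{1+|z|},\qquad\mathcal E:=\exp\big(\tfrac23\max(z,0)^{3/2}\big).
\]
The function $\mathcal E$ is non-decreasing. By \eqref{R} we have $k\gtrsim\kappa^{2/3}$, and the standard Airy bounds give
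\begin{equation}\label{weights}
k^{1/2}|u_A|+k^{-1/2}|u_A'|\lesssim\mathcal E^{-1},\qquad k^{1/2}|u_B|+k^{-1/2}|u_B'|\lesssim\mathcal E .
\end{equation}
Moreover $k\ge\kappa\sqrt{|t-L|\,p}$, so $\int_0^\infty k^{-1}dt\lesssim1/\kappa$. With $K(t,r):=u_A(t)u_B(r)-u_B(t)u_A(r)$ consider
\begin{align*}
\psi(t)&=u_A(t)+\int_t^\infty K(t,r)B_1(r)\psi(r)\,dr,\\
\varphi(t)&=u_B(t)-\int_0^tK(t,r)B_2(r)\varphi(r)\,dr .
\end{align*}
In the weighted supremum norms given by \eqref{weights}, these integral operators have norm $\lesssim\|B_n\|_\infty\int k^{-1}\lesssim c_0+1/\kappa$. For small $c_0$ we obtain solutions $\psi$ and $\varphi$ at the energies $\lambda$ and $\lambda+\eta$ that are close to $u_A$ and $u_B$ in these norms. The solution $\psi$ is square integrable, so it is the eigenfunction, and $\psi(0)=0$. On all of $[0,\infty)$,
\begin{equation}\label{products}
\omega:=\psi\varphi'-\psi'\varphi\in[\tfrac12,2],\qquad|\psi\varphi|\lesssim\kappa^{-2/3},\qquad|\psi'\varphi|+|\psi\varphi'|\lesssim1 .
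\end{equation}

Set $\tilde W:=W-2\kappa^{-2}(\log\omega)''$. Since $\omega'=-\kappa^2\eta\,\psi\varphi$,
\[
\tilde W-W=2\eta\,\frac{(\psi\varphi)'}\omega+2\kappa^2\eta^2\Big(\frac{\psi\varphi}\omega\Big)^2=\mathcal O(|\eta|).
\]
Differentiation shows that $\psi/\omega$ solves the new equation at the energy $\lambda+\eta$, so it is an eigenfunction. Let $u$ be an eigenfunction of $\mathcal H+W$ with eigenvalue $\lambda'\ne\lambda$. By Crum's formula \cite{Cr}, the Wronskian of $\psi,\varphi,u$ divided by $\omega$, that is
\[
\tilde u:=\kappa^2(\lambda-\lambda')u+\kappa^2\eta\,\varphi\,\frac{\psi u'-\psi'u}\omega,
\]
solves the new equation at the energy $\lambda'$. It is square integrable by \eqref{products}, since $u$ and $u'$ are. Finally $\tilde u(0)=0$ and $\tilde u'(0)=\kappa^2(\lambda-\lambda')u'(0)\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Start with $W_0:=0$ and obtain $W_j$ from $W_{j-1}$ by applying Lemma \ref{move} to the eigenvalue $\lambda_j$, with $\eta=s_j^2-\lambda_j$. This is possible for all $j$, because by Lemma \ref{approx}
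\[
\sum_j\|W_j-W_{j-1}\|_\infty\le C_0\sum_j|s_j^2-\lambda_j|=o(1/\kappa).
\]
By the min-max principle the $n$-th eigenvalue of $\mathcal H+W_j$ is within $o(1/\kappa)$ of $\lambda_n$, while the gaps are $\gtrsim1/\kappa$. So no further eigenvalues arise, and the spectrum of $\mathcal H+W_j$ is $s_1^2,\ldots,s_j^2,\lambda_{j+1},\lambda_{j+2},\ldots$ The $W_j$ converge uniformly to a continuous function $W$, and the eigenvalues of $\mathcal H+W$ are exactly the $s_j^2$.

Put $U:=\kappa^2(V+W)$. As $V+W\ge E_0-\mathcal O(1/\kappa)$, the potential $U$ is positive. The eigenvalues of $-\frac{d^2}{dt^2}+U$ are $\kappa^2s_j^2$. By Lemma \ref{all} the function $F$ of Theorem \ref{chain} is $Z(h/\kappa)/Z(0)$, which is the Laplace transform of the law $e^{-\kappa P}$. This proves the theorem for $b=0$. The general case follows since $\GS$ is closed under multiplication by $e^{bx^2}$.
\end{proof}

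\begin{proof}[Proof of Theorem \ref{sextic}]
We may assume $\vep<\frac35$. If $\mu=c\lambda^2$, a dilation by $\sqrt\lambda$ turns the law into $e^{-\kappa P}$ with
\[
\kappa=\lambda^3,\qquad P(x)=x^6+x^4+cx^2 .
\]
Decreasing $\mu$ preserves membership in $\GS$. By \cite{dB} it also preserves the Lee--Yang property. So it suffices to treat $c=\frac35\mp\vep$. For $0<c<\frac35$, $P''=30x^4+12x^2+2c$ has two distinct negative roots as a polynomial in $x^2$. Then $P$ is admissible and Theorem \ref{main} gives the first claim.

Let $c>\frac35$, and suppose that the Lee--Yang property holds along a sequence $\kappa\to\infty$. By Hadamard's theorem, $Z'/(\kappa Z)$ then maps the right half-plane into itself. By Laplace's method it converges on $(0,\infty)$ to the inverse of $P'$. By Vitali's theorem this inverse extends to a holomorphic function $x(y)$ on the right half-plane with $P'(x(y))=y$. Its image $\Omega$ is open and relatively closed in $\{\Re P'>0\}$. Thus $\Omega$ is the component of this set that contains $(0,\infty)$, and $P''\ne0$ on $\Omega$.

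Write $c=\frac35(1+\eta^2)$ with $\eta>0$. Then $P''$ has a zero $x_*$ in the open first quadrant with $5x_*^2=-1+i\eta$, and $P'(x_*)=\frac85x_*(x_*^2+c)$. Hence
\[
\arg P'(x_*)=\frac\pi2-\arctan\frac\eta{1+\sqrt{1+\eta^2}}+\arctan\frac\eta{2+3\eta^2}\in\Big(0,\frac\pi2\Big).
\]
So $x_*$ lies in a component $\Omega_*\ne\Omega$ of $\{\Re P'>0\}$. This component meets neither $(0,\infty)$ nor the imaginary axis, where $\Re P'=0$. It is therefore contained in the open first quadrant. The map $P'$ from $\Omega_*$ to the right half-plane is proper and has a critical point, so its degree is at least two. But for large $y>0$ the equation $P'(x)=y$ has one real solution and four solutions with arguments close to $\pm\frac{2\pi}5$ and $\pm\frac{4\pi}5$. Only one of them lies in the open first quadrant. This contradiction proves the second claim.
\end{proof}

\end{document}
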